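# A short proof of the conditions for bias estimation in sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the conditions of Shi, De Persis, Tesi and Monshizadeh for recovering sensor biases from relative state measurements. The network is connected and undirected, with $n\ge2$ sensors, and the only measurement error is one constant bias per sensor. Unrestricted biases are determined exactly when the graph is not bipartite. On a bipartite graph, a bias vector with at most $k$ nonzero entries is the only such vector that fits the measurements in each of three cases: $k=\lfloor\frac{n-1}{2}\rfloor$; $k=n-3$ and its nonzero entries are distinct; $k=n-2$ and they are distinct in absolute value. In the first case it is also recovered by $\ell_1$-norm minimization. We derive all of these statements from one elementary lemma, obtained by eliminating the biases instead of the states. The proof uses no matrices and no result from compressed sensing.

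## I. Introduction

Localization, synchronization and formation control often depend on sensors that report differences between the states of neighboring agents. A constant offset in one sensor corrupts everything that it reports. It is therefore useful to know when the offsets can be deduced from the reports themselves.

Shi, De Persis, Tesi and Monshizadeh [1] answered this question for connected undirected networks with one constant bias per sensor and no noise. Their main result is stated in three parts. Arbitrary biases are determined if and only if the graph is not bipartite [1, Theorem 3]. On a bipartite graph, it suffices to know that a strict majority of the sensors is unbiased [1, Theorem 4]. If the nonzero biases are distinct, it suffices to know that at least three sensors are unbiased, and two are enough if the nonzero biases are distinct in absolute value [1, Theorem 5]. They also show that the majority condition guarantees recovery by $\ell_1$-norm minimization [1, Theorem 7].

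The threshold of one half had appeared earlier in secure state estimation [2], and in multi-agent fault estimation [3], where it is derived from the null space property. Later papers consider time-varying biases [4] and the effect of biases on formation controllers [5]. The proof in [1] is the only proof of the full set of conditions that we know, so we compare with it.

That proof eliminates the states by adding the two measurements taken on each edge. It then needs:

1. the rank and column independence properties of the signless incidence matrix [1, Lemma 1];
2. the equivalence of the reduced and original equations, shown in two cases by reorienting the edges and splitting the incidence matrices into blocks [1, Lemma 4];
3. a uniqueness criterion for sparse solutions and, for $\ell_1$-norm minimization, the null space theorem, both quoted from compressed sensing [1, Lemma 3 and Theorem 2];
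4. a separate case analysis of supports for heterogeneous biases.

*Our contribution.* We prove Theorems 3, 4, 5 and 7 of [1], under their original hypotheses, by eliminating the biases instead. A bias enters only the measurements of its own sensor. Hence, in any explanation of the data, all the neighbors of a node have the same state error. It follows that *the state error of a wrong bias estimate is a two-coloring of the graph*, and that each two-coloring gives a wrong estimate. This replaces items 1 and 2 and settles the non-bipartite case. One count and the triangle inequality replace items 3 and 4. No external result is invoked. We do not revisit the distributed algorithms of [1].

The theorems are due to [1], and several ingredients are also known. The fact that two solutions differ by $\pm a$ at every node is obtained in [1] from the kernel of the signless incidence matrix. Our count comes from the proof of [1, Theorem 5]; we remove its case distinction and apply it to the majority condition too. Cancelling a sensor's offset by comparing its own readings is the familiar differencing of satellite navigation. The graph fact behind our lemma is a form of the classical result that a connected graph has a connected bipartite double cover exactly when it is not bipartite [6]. The $\ell_1$ estimate is the usual argument behind the null space property [7], written out for this case.

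Section II fixes the notation. Section III states the problem and proves the lemma. Sections IV and V treat non-bipartite and bipartite graphs. Section VI contains examples, which the proofs do not use.

## II. Preliminaries

### A. Notation

For $v\in\mathbb R^n$, let $\|v\|_0$ be the number of its nonzero entries and let $\|v\|_1=\sum_i|v_i|$. Following [1], we use three sets:

- $\mathcal W_k=\{v\in\mathbb R^n:\|v\|_0\le k\}$, the $k$-sparse vectors;
- $\mathcal W_k^h$, the *heterogeneous* vectors in $\mathcal W_k$, for which $v_i\ne v_j$ whenever $i\ne j$ and both entries are nonzero;
- $\mathcal W_k^a$, the *absolutely heterogeneous* vectors in $\mathcal W_k$, for which $v_i\ne\pm v_j$ whenever $i\ne j$ and both entries are nonzero.

### B. Graph-theoretic notions

Throughout, $G=(V,E)$ is a connected undirected graph without loops, with $V=\{1,\dots,n\}$ and $n\ge2$. Thus the set $\mathcal N_i$ of neighbors of node $i$ is nonempty. Moreover, any two edges are linked by a chain of edges in which consecutive ones share a node.

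The graph is *bipartite* if $V$ splits into two color classes $V_+$ and $V_-$ such that every edge has one end in each.

## III. Problem formulation

Node $i$ has a state $x_i\in\mathbb R$ and a bias $w_i\in\mathbb R$, and it measures

$$z_{ij}=x_j-x_i+w_i,\qquad j\in\mathcal N_i. \tag{1}$$

In what follows, $(x,w)$ is an arbitrary pair satisfying (1).

**Definition 1** ([1, Definitions 2 and 3]). A vector $\bar w\in\mathbb R^n$ is a *solution* if, for some $\bar x\in\mathbb R^n$, the pair $(\bar x,\bar w)$ produces the same measurements $z_{ij}$. It is the *unique solution in* $\mathcal W\subseteq\mathbb R^n$ if it belongs to $\mathcal W$ and no other solution does.

*Problem.* Find conditions under which $w$ is the unique solution in a given set $\mathcal W$.

Put $y=\bar x-x$ and subtract the two instances of (1). This shows that $\bar w$ is a solution if and only if some $y\in\mathbb R^n$ satisfies

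$$\bar w_i-w_i=y_i-y_j\qquad\text{for all } i\in V,\ j\in\mathcal N_i. \tag{2}$$

All the results rest on the following lemma.

**Lemma 1.** *A solution $\bar w\ne w$ exists if and only if $G$ is bipartite. For each such solution there is $a\ne0$ with*

$$\bar w_i-w_i\in\{a,-a\}\qquad\text{for all } i\in V. \tag{3}$$

*Proof.* Let $\bar w\ne w$ and $y$ satisfy (2). The left side of (2) does not involve $j$, so all the edges at node $i$ carry the same unordered pair of end values $\{y_i,y_j\}$. Since $G$ is connected, all its edges carry the same pair $\{\alpha,\beta\}$. Then (2) gives (3) with $a=\alpha-\beta$, and $a\neq0$ because $\bar w\ne w$. Every edge thus joins a node of value $\alpha$ to a node of value $\beta\ne\alpha$, so $G$ is bipartite.

Conversely, let $G$ be bipartite, and set $y=1$ on $V_+$ and $y=0$ on $V_-$. Then $y_i-y_j$ is nonzero and does not depend on $j\in\mathcal N_i$. Hence (2) defines a solution $\bar w\ne w$. ∎

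## IV. Non-bipartite graphs

We first place no restriction on the biases.

**Theorem 1** ([1, Theorem 3]). *Let $G$ be connected and undirected, with $n\ge2$. Then $w$ is the unique solution in $\mathbb R^n$ if and only if $G$ is not bipartite.*

*Proof.* This is the first assertion of Lemma 1. ∎

## V. Bipartite graphs

On a bipartite graph other solutions always exist. We use (3) to show that they have too few zero entries, or too large a norm.

### A. Conditions for bias estimation

**Theorem 2** ([1, Theorems 4 and 5]). *Let $G$ be connected, undirected and bipartite, with $n\ge2$, and let $k=\lfloor\frac{n-1}{2}\rfloor$.*

*(i) If $w\in\mathcal W_k$, then $w$ is the unique solution in $\mathcal W_k$.*

*(ii) If $w\in\mathcal W^h_{n-3}$, then $w$ is the unique solution in $\mathcal W_{n-3}$.*

*(iii) If $w\in\mathcal W^a_{n-2}$, then $w$ is the unique solution in $\mathcal W_{n-2}$.*

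*Proof.* By (3), a solution $\bar w\ne w$ can vanish only at nodes where $w_i=\pm a\neq0$. In the three cases there are at most $k$, $2$ and $1$ such nodes, respectively. So $\|\bar w\|_0$ is at least $n-k$, $n-2$ and $n-1$, which exceed the permitted values $k$, $n-3$ and $n-2$. ∎

As in [1], the competing solutions in (ii) and (iii) need not be heterogeneous.

### B. Bias estimation by $\ell_1$-norm minimization

The convex program considered in [1], written entrywise, is

$$\min_{\bar w\in\mathbb R^n}\|\bar w\|_1\quad\text{s.t.}\quad \bar w_i+\bar w_j=z_{ij}+z_{ji}\ \text{ for all }\{i,j\}\in E. \tag{4}$$

**Theorem 3** ([1, Theorem 7]). *Let $G$ be connected, undirected and bipartite, with $n\ge2$. If $\|w\|_0\le\lfloor\frac{n-1}{2}\rfloor$, then $w$ is the unique minimizer of (4).*

*Proof.* By (1), $z_{ij}+z_{ji}=w_i+w_j$, so $w$ is feasible. Let $\bar w\ne w$ be feasible. The vector $y=(\bar w-w)/2$ has $y_j=-y_i$ on every edge, so it satisfies (2), and (3) follows. Hence $|\bar w_i|=|a|$ where $w_i=0$, and $|\bar w_i|\ge|w_i|-|a|$ elsewhere. Summing over the nodes gives

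$$\|\bar w\|_1\ \ge\ \|w\|_1+\big(n-2\|w\|_0\big)|a|\ >\ \|w\|_1. \qquad ∎$$

## VI. Examples

### A. Non-bipartite graphs

The first example shows that the two eliminations are not interchangeable. The proofs of Lemma 1 and Theorems 1 and 2 only add and subtract states and biases. They therefore remain valid when these take values in any nonzero abelian group, with any nonzero element in place of $1$ in the proof of Lemma 1.

In particular, let the states and biases be angles, and read (1) modulo $2\pi$. On a non-bipartite graph, $w$ is still the only solution. Yet the vector with entries $\bar w_i=w_i+\pi$ satisfies every reduced equation $\bar w_i+\bar w_j=z_{ij}+z_{ji}$. Adding the two measurements on each edge thus loses information in this setting, while the argument of Section III applies unchanged.

### B. Bipartite graphs

The second example shows that the sparsity bounds in Theorems 2 and 3 cannot be raised in general. Let $G$ be bipartite, with real states, and let $\sigma=1$ on $V_+$ and $\sigma=-1$ on $V_-$. Given $S\subseteq V$, take $w=-\sigma$ on $S$ and $w=0$ elsewhere. The second solution constructed in Lemma 1 is $\bar w=w+\sigma$. It vanishes on $S$ and equals $\sigma$ elsewhere.

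- If $|S|=k+1=\lceil n/2\rceil$, then $w,\bar w\in\mathcal W_{k+1}$ and $\|\bar w\|_1\le\|w\|_1$.
- If $n\ge4$ and $S$ consists of two adjacent nodes, then $w\in\mathcal W^h_{n-2}$ and $\bar w\in\mathcal W_{n-2}$.
- If $S$ is a single node, then $w\in\mathcal W^a_{n-1}$ and $\bar w\in\mathcal W_{n-1}$.

## VII. Conclusion

For connected undirected networks with one constant bias per sensor and no noise, the identifiability conditions of [1] follow from a single observation: the state error behind a wrong bias estimate two-colors the graph. Such an estimate exists only on a bipartite graph, where it is wrong by the same absolute amount at every node. Counting its zero entries gives the sparsity conditions, and summing its absolute values gives $\ell_1$ recovery.
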